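\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}
\newcommand{\leqt}[1]{\overset{\text{#1}}{\leq}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Sharp semi-continuity of the relative entropy and of sandwiched R\'enyi divergences of order between one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho,\omega$ be states on a separable Hilbert space with $\rho\leq M\omega$, and let $\sigma$ be within trace distance $\e$ of $\rho$. For every order $\alpha\in[1,2]$ we determine the least possible value of the sandwiched R\'enyi divergence $D_\alpha(\sigma\|\omega)$ as a function of $M$, $\e$, and $D_\alpha(\rho\|\omega)$. It is always attained by commuting qutrit states. The range of orders cannot be extended upwards: for every $\alpha>2$ the bound fails on a qubit. The consequences include: (1)~a strengthening of the bound $\e\log(M-1)+h_2(\e)$ of Berta, Lami, and Tomamichel for the relative entropy, in which $M-1$ is lowered to the optimal constant $K=M\big(1-e^{-D(\rho\|\omega)}\big)$, for $\e\leq K/(K+1)$; (2)~a corresponding refinement of the Fannes--Audenaert inequality; (3)~a closed formula for the modulus of semi-continuity at order two, for $\e$ below an explicit threshold; and (4)~continuity bounds with optimal Lipschitz constant for the non-optimised conditional R\'enyi entropies of order $\alpha\in(1,2]$, for states with the same conditioning marginal.
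\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A small perturbation of a quantum state $\rho$ can make its \deff{relative entropy} $D(\rho\|\omega)\coloneqq\Tr\rho(\log\rho-\log\omega)$ infinite. How much such a perturbation can \emph{lower} it is the subject of a theorem by Berta, Lami, and Tomamichel~\cite[Theorem~1]{BLT}. They proved that if three states satisfy
\begin{equation}
\frac12\|\rho-\sigma\|_1\leq\e\,,\qquad \rho\leq M\omega\,,
\label{hyp}
\end{equation}
with $\e\leq 1-1/M$, then
\begin{equation}
D(\rho\|\omega)-D(\sigma\|\omega)\leq\e\log(M-1)+h_2(\e)\,.
\label{BLT_bound}
\end{equation}
Here $h_2(\e)\coloneqq-\e\log\e-(1-\e)\log(1-\e)$, and all our logarithms are natural. The bound does not involve the dimension, and it contains the Fannes--Audenaert inequality~\cite{Fannes,Audenaert}. Audenaert et al.~\cite{ABDJCG} obtained a related estimate, in which $M$ is computed from the positive and negative parts of $\rho-\sigma$.

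We address two limitations of~\eqref{BLT_bound}. First, the states that saturate it have $D(\rho\|\omega)=\log M$, the largest value allowed by~\eqref{hyp}, and the bound does not improve when $D(\rho\|\omega)$ is smaller. Second, it concerns only one member of the family of \deff{sandwiched R\'enyi divergences}~\cite{MDSFT,WWY},
\begin{equation}
D_\alpha(\rho\|\omega)\coloneqq\frac{1}{\alpha-1}\log Q_\alpha(\rho\|\omega)\,,\qquad
Q_\alpha(\rho\|\omega)\coloneqq\Tr\Big(\omega^{\frac{1-\alpha}{2\alpha}}\rho\,\omega^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha ,
\end{equation}
namely the limiting case $D_1\coloneqq D$. The proof in~\cite{BLT} rests on Frenkel's integral formula~\cite{Frenkel}. For $\alpha>1$ the analogous integral defines a different divergence, which agrees with $D_\alpha$ in general only after regularisation~\cite{HT}.

There has been substantial progress since~\cite{BLT} for orders at most one. Berta, Costa Rico, Kossmann, Lami, and Zeiss~\cite{BCKLZ} found the sharp modulus of continuity of the conditional entropy, and Cheng and Liu~\cite{CL} did the same for the optimised conditional R\'enyi entropies of order $\alpha\in[\frac12,1)$. Above order one, Mosonyi and Hiai~\cite{MH} established the continuity of $D_\alpha$ on the set $\{(\rho,\omega):\rho\leq M\omega\}$ in finite dimension, and explicit bounds for conditional entropies are given in~\cite{MD,BCGM,Vershynina}. The general bounds of Bluhm, Capel, Gondolf, and M\"obus~\cite{BCGM} involve the largest divergence of any state from the reference. For a fixed $\omega$ they thus depend on its smallest eigenvalue, which~\eqref{hyp} does not control. For probability distributions, the optimal $\sigma$ is obtained by clipping the likelihood ratio $\rho/\omega$ from above and from below; see Gour~\cite[Theorem~6]{Gour} and, for uniform $\omega$, the earlier works~\cite{HD,HOS}.

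Our main result, Theorem~\ref{main_thm}, solves the quantum problem for all $\alpha\in[1,2]$. Under~\eqref{hyp}, it gives the exact minimum of $D_\alpha(\sigma\|\omega)$ for every prescribed value of $D_\alpha(\rho\|\omega)$, and it shows that three-point probability distributions are extremal. At order one it implies that
\begin{equation}
D(\rho\|\omega)-D(\sigma\|\omega)\leq\e\log K+h_2(\e)\,,\qquad K\coloneqq M\big(1-e^{-D(\rho\|\omega)}\big)\,,
\label{K_informal}
\end{equation}
for $0<\e\leq K/(K+1)$. This is strictly stronger than~\eqref{BLT_bound} unless $D(\rho\|\omega)=\log M$. The restriction $\alpha\leq2$ is necessary. For $\alpha>2$ commuting states can lose only $O(\e)$, whereas a qubit can lose an amount of order $\e^{2/\alpha}$ (Proposition~\ref{failure_prop}).

As in~\cite{BCKLZ,CL}, we bound the divergence by a supporting hyperplane at a well-chosen comparison point. The comparison points in those works are modelled on extremal states with two spectral values. Our extremal states have three likelihood ratios, and for $\alpha<2$ the clipping map is not affine on them. The main task is therefore to find a non-linear, non-commutative substitute for clipping that loses nothing in the constant (Proposition~\ref{clip_prop}). We give two constructions. One uses Hein\"avaara's tracial joint spectral measure~\cite{Heinavaara} and works for $\alpha\leq\frac32$. The other uses a flow on positive matrices and works for $\alpha\geq\frac32$.

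Section~\ref{sec:main} contains the theorem and its proof. In Section~\ref{sec:applications} we derive~\eqref{K_informal} together with its R\'enyi counterpart, refine the Fannes--Audenaert inequality, compute the modulus at order two, and treat conditional R\'enyi entropies of states with the same conditioning marginal.

\section{A sharp semi-continuity relation for orders between one and two}
\label{sec:main}

The result is simplest to state for the \deff{sandwiched Tsallis divergence}
\begin{equation}
T_\alpha(\rho\|\omega)\coloneqq\frac{Q_\alpha(\rho\|\omega)-1}{\alpha-1}\quad(\alpha>1)\,,\qquad T_1\coloneqq D\,,
\end{equation}
which is a strictly increasing function of $D_\alpha$. These quantities are $+\infty$ unless the support of $\rho$ lies in that of $\omega$. In infinite dimension we use the standard extensions~\cite{Jencova,OP}. We only need to know that they obey data processing, are jointly lower semi-continuous in trace norm, and satisfy $0\leq D_\alpha(\rho\|\omega)\leq\log M$ when $\rho\leq M\omega$.

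For commuting states one has $T_\alpha(\rho\|\omega)=\sum_i\omega_i f(\rho_i/\omega_i)$, where
\begin{equation}
f(u)\coloneqq\frac{u^\alpha-u}{\alpha-1}\quad(\alpha>1)\,,\qquad f(u)\coloneqq u\log u\quad(\alpha=1)\,.
\end{equation}
This function is strictly convex, with $f(0)=f(1)=0$. Its \deff{Bregman divergence}
\begin{equation}
\beta(u,y)\coloneqq f(u)-f(y)-f'(y)(u-y)\qquad(u\geq0,\ y>0)
\end{equation}
is homogeneous of degree $\alpha$. Moreover, $\beta(0,y)=y^\alpha$, and $\beta(M,\cdot)$ decreases strictly to zero on $(0,M]$. Given $0<t<b<M$, we define $k\in(0,1)$ and $a\in(0,t)$ by
\begin{equation}
k\coloneqq\frac{\beta(M,b)}{\beta(M,t)}\,,\qquad a\coloneqq k^{1/\alpha}\,t\,.
\label{ka}
\end{equation}
Equivalently,
\begin{equation}
\beta(u,y)=k\,\beta(u,t)\qquad\text{for }(u,y)\in\{(0,a),\,(t,t),\,(M,b)\}\,.
\label{three_points}
\end{equation}
Finally, $\rho\leq M\omega$ implies that $0\leq T_\alpha(\rho\|\omega)\leq\Rm\coloneqq f(M)/M$.

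\begin{thm}\label{main_thm}
Let $\alpha\in[1,2]$, $M>1$, and $\e\in[0,1]$. Suppose that the states $\rho,\sigma,\omega$ on a separable Hilbert space satisfy~\eqref{hyp}, and set $R\coloneqq T_\alpha(\rho\|\omega)$. Then
\begin{equation}
T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)\leq\Delta(R,\e)\coloneqq\inf_{0<t<b<M}\Big\{k\big(R+\beta(1,t)\big)+\e\big(f'(b)-f'(a)\big)\Big\}\,,
\label{main}
\end{equation}
with $k$ and $a$ given by~\eqref{ka}. Conversely, for all such $\alpha,M,\e$ and every $R\in[0,\Rm]$, there are commuting qutrit states that satisfy~\eqref{hyp}, have $T_\alpha(\rho\|\omega)=R$, and achieve equality in~\eqref{main}.
\end{thm}

\begin{rem}\label{main_rem}
Letting $b\downarrow t=1$ gives $\Delta(R,\e)\leq R$. Letting $b\uparrow M$ gives $\Delta(R,0)=0$ and, for $\alpha>1$,
\begin{equation}
\Delta(R,\e)\leq\frac{\alpha}{\alpha-1}\,M^{\alpha-1}\e\,.
\label{Lipschitz}
\end{equation}
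Since the theorem is exact for each value of $R$, it also determines the modulus of semi-continuity of the R\'enyi divergence itself. For $\alpha\in(1,2]$, the supremum of $D_\alpha(\rho\|\omega)-D_\alpha(\sigma\|\omega)$ over all triples obeying~\eqref{hyp} equals
\begin{equation}
\sup_{0\leq R\leq\Rm}\ \frac{-1}{\alpha-1}\log\left(1-\frac{(\alpha-1)\,\Delta(R,\e)}{1+(\alpha-1)R}\right).
\label{Renyi_modulus}
\end{equation}
\end{rem}

For $\alpha>1$ we write
\begin{equation}
p\coloneqq\alpha-1\,,\qquad q\coloneqq\frac{\alpha}{p}=1+\frac1p\,,
\end{equation}
and for positive semi-definite matrices $X,H$ we set
\begin{equation}
\Phi_X(H)\coloneqq\frac1p\Big(\Tr X^\alpha-\alpha\Tr XH+p\Tr H^q\Big)\,.
\end{equation}
The tracial Young inequality says that $\Phi_X(H)\geq0$. For scalars, $\Phi_u(y^p)=\beta(u,y)$. The following statement is our substitute for clipping. It is proved in Sections~\ref{sec:low} and~\ref{sec:high}.

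\begin{prop}\label{clip_prop}
Let $\alpha\in(1,2]$ and $0<t<b<M$, and let $k,a$ be as in~\eqref{ka}. For all matrices $W>0$ and $0\leq X\leq MW$, there is a matrix $H$ such that
\begin{equation}
a^pW^p\leq H\leq b^pW^p\,,\qquad \Phi_X(H)\leq k\,\Phi_X\big(t^pW^p\big)\,.
\label{clip}
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main_thm}]
Fix $0<t<b<M$. To obtain~\eqref{main} we have to show that
\begin{equation}
(1-k)\,T_\alpha(\rho\|\omega)\leq T_\alpha(\sigma\|\omega)+k\,\beta(1,t)+\e\big(f'(b)-f'(a)\big)\,.
\label{linear}
\end{equation}
We may assume that $T_\alpha(\sigma\|\omega)<\infty$.

Suppose first that the dimension is finite and that $\alpha>1$. Restricting to the support of $\omega$, we can take $\omega>0$. Set
\begin{equation}
W\coloneqq\omega^{1/\alpha}\,,\qquad X\coloneqq W^{-p/2}\rho\,W^{-p/2}\,,\qquad Y\coloneqq W^{-p/2}\sigma\,W^{-p/2}\,.
\end{equation}
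Then $0\leq X\leq MW$, $\Tr X^\alpha=Q_\alpha(\rho\|\omega)$, and $\Tr Y^\alpha=Q_\alpha(\sigma\|\omega)$. Take $H$ from Proposition~\ref{clip_prop} and let $G\coloneqq W^{-p/2}HW^{-p/2}$. We have
\begin{equation}
\begin{aligned}
T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)&=\Phi_X(H)-\Phi_Y(H)+q\Tr(\rho-\sigma)G\\
&\leqt{(i)}k\,\Phi_X\big(t^pW^p\big)+q\Tr(\rho-\sigma)G\\
&\leqt{(ii)}k\big(R+\beta(1,t)\big)+\e\,q\,(b^p-a^p)\,.
\end{aligned}
\end{equation}
Step~(i) uses~\eqref{clip} and $\Phi_Y(H)\geq0$. In~(ii), the first term is evaluated by means of $\Tr XW^p=\Tr W^\alpha=1$. For the second term, $a^p\id\leq G\leq b^p\id$, while the positive and negative parts of $\rho-\sigma$ have the same trace, which is at most $\e$. As $q(b^p-a^p)=f'(b)-f'(a)$, this proves~\eqref{linear}. The case $\alpha=1$ follows by letting $\alpha\downarrow1$ with $t$ and $b$ fixed.

In infinite dimension, let $P_n$ project onto the first $n$ vectors of an orthonormal basis. Apply the channel $\xi\mapsto P_n\xi P_n+\Tr[(\id-P_n)\xi]\,P_1$ to all three states. The outputs satisfy~\eqref{hyp}, hence~\eqref{linear}, and they converge to the original states in trace norm. Data processing on the right-hand side and lower semi-continuity on the left-hand side give~\eqref{linear} in general.

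\smallskip
We turn to the converse. Fix $R\in[0,\Rm]$. For $t\in(0,M)$ the function $\gamma(t)\coloneqq t\Rm-f(t)$ is positive and concave, and it tends to zero at both endpoints. Define
\begin{equation}
m(t)\coloneqq\frac{(\Rm-R)\,t}{\gamma(t)}\,,\qquad v(t)\coloneqq\frac{1-m(t)}{M}\,,\qquad
w(t)\coloneqq1-\frac1M-\frac{(\Rm-R)(M-t)}{M\gamma(t)}\,,
\end{equation}
so that $w+m/t+v=1$, $m\geq0$, $v\leq1/M$, and $w\leq1$. By concavity, $\gamma(t)/t$ is non-increasing and $\gamma(t)/(M-t)$ is non-decreasing. Hence $v$ is non-increasing and $w$ is non-decreasing. If $w\geq0$ and $0\leq\theta\leq1-m$, then
\begin{equation}
\rho=\diag(0,\,m,\,1-m)\,,\qquad\sigma=\diag(\theta,\,m,\,1-m-\theta)\,,\qquad\omega=\diag(w,\,m/t,\,v)
\label{triple}
\end{equation}
are states. They satisfy $\rho\leq M\omega$, $\frac12\|\rho-\sigma\|_1=\theta$, and $T_\alpha(\rho\|\omega)=mf(t)/t+(1-m)\Rm=R$. At $t=1$ we have
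\begin{equation}
w(1)=(M-1)\,v(1)=\frac{R}{\Rm}\Big(1-\frac1M\Big)\eqqcolon\e_0\,.
\end{equation}

If $\e=0$, the choice $t=1$, $\theta=0$ achieves equality. If $\e\geq\e_0$, take $t=1$ and $\theta=\e_0$. Then $\sigma=\omega$, so the left-hand side of~\eqref{main} is $R\geq\Delta(R,\e)$, and equality holds again.

Now let $0<\e<\e_0$, and consider the continuous functions
\begin{equation}
a(t)\coloneqq\frac{\e}{\max\{w(t),\,\e/t\}}\in(0,t]\,,\qquad b(t)\coloneqq M-\frac{\e}{\max\{v(t),\,\e/(M-t)\}}\in[t,M)\,.
\end{equation}
The ratios $k_0(t)\coloneqq\beta(0,a(t))/\beta(0,t)$ and $k_1(t)\coloneqq\beta(M,b(t))/\beta(M,t)$ lie in $(0,1]$. The first equals $1$ exactly when $t\,w(t)\leq\e$, which is true near $t=0$ and false for all $t\geq1$. The second equals $1$ exactly when $(M-t)\,v(t)\leq\e$, which is true near $t=M$ and false for all $t\leq1$. By the intermediate value theorem, there is a $t$ with $k_0(t)=k_1(t)\eqqcolon k$, and necessarily $k<1$.

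For this $t$ we have $0<a<t<b<M$, the relations~\eqref{three_points} hold, and $wa=v(M-b)=\e$. Take $\theta=\e$ in~\eqref{triple}. The likelihood ratios $(u,y)=(\rho_i/\omega_i,\,\sigma_i/\omega_i)$ are the three pairs in~\eqref{three_points}, and therefore
\begin{equation}
f(u)-f(y)=k\,\beta(u,t)+f'(y)(u-y)\,.
\end{equation}
Averaging with the weights $\omega_i$ yields
\begin{equation}
T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)=k\big(R+\beta(1,t)\big)+\e\big(f'(b)-f'(a)\big)\geq\Delta(R,\e)\,,
\end{equation}
so~\eqref{main} is an equality.
\end{proof}

It remains to prove Proposition~\ref{clip_prop}. Replacing $(W,M,a,b,t)$ by $(tW,M/t,a/t,b/t,1)$ changes neither $k$ nor the claim. In the next two subsections we thus assume that
\begin{equation}
0<a<t=1<b<M\,,\qquad k=a^\alpha\,,\qquad\beta(M,b)=k\,\beta(M,1)\,.
\label{normalised}
\end{equation}
We will use that $x^r$ is operator monotone for $r\in[0,1]$ and operator convex for $r\in[1,2]$~\cite[Chapter~V]{Bhatia}.

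\subsection{Orders up to three halves}
\label{sec:low}

Hein\"avaara's theorem~\cite[Theorem~1.4]{Heinavaara}, applied to the function $x_+^r\coloneqq\max\{x,0\}^r$, states the following. For Hermitian matrices $U,V$ and $r>0$, there is a positive measure $\mu$ on $\mathbb{R}^2$ such that
\begin{equation}
\Tr(yU+zV)_+^r=\int(y\xi+z\zeta)_+^r\,\dd\mu(\xi,\zeta)\qquad\text{for all }y,z\in\mathbb{R}\,.
\label{tjsm}
\end{equation}
Here $\mu$ is $r(r+1)$ times the tracial joint spectral measure of $U$ and $V$, which has recently been applied to the relative entropy by Schmitt~\cite{Schmitt}. We combine~\eqref{tjsm} with an interpolation argument from the theory of Chebyshev systems~\cite{KS}. Given nodes $0<x_1<x_2<x_3$, say that two functions \deff{match} if they agree at the three nodes and their derivatives agree at $x_2$. Let $\mathcal{V}_r$ be the real span of the functions $x^j$ with $j\in J_r\coloneqq\{0,1,r-1,r\}$.

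\begin{lemma}\label{interpolation_lemma}
Let $r\in(1,2)\cup[3,\infty)$ and $0<x_1<x_2<x_3$.
\begin{enumerate}
\item[(a)] Every function on $[x_1,x_3]$ that is differentiable at $x_2$ matches exactly one element of $\mathcal{V}_r$.
\item[(b)] Let $c>0$ and $c'\geq-cx_1$, and let $\ell(x)=\sum_{j\in J_r}\lambda_jx^j$ match $(cx+c')^r$. For all matrices with $V>0$ and $x_1V\leq U\leq x_3V$,
\begin{equation}
\Tr(cU+c'V)^r\leq\sum_{j\in J_r}\lambda_j\Tr U^jV^{r-j}\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For every $\ell=\sum_j\lambda_jx^j\in\mathcal{V}_r$, the function
\begin{equation}
x^{3-r}\ell''(x)=(r-1)(r-2)\lambda_{r-1}+r(r-1)\lambda_r\,x
\label{affine}
\end{equation}
is affine. If $\ell$ matches $0$, then by Rolle's theorem $\ell'$ has three distinct zeros and $\ell''$ has two. Thus $\lambda_{r-1}=\lambda_r=0$, and then $\ell=0$. Since matching imposes four linear conditions and $\dim\mathcal{V}_r=4$, this proves~(a).

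For~(b), set $E(x)\coloneqq(cx+c')^r-\ell(x)$. By~\eqref{affine}, on $(x_1,x_3)$ we have
\begin{equation}
\big(x^{3-r}E''(x)\big)''=r(r-1)(r-2)(r-3)\,(cc')^2\,x^{-3}\,(c+c'/x)^{r-4}\geq0\,.
\end{equation}
We claim that $E\leq0$ on $[x_1,x_3]$. Suppose that $E$ is positive somewhere in $(x_2,x_3)$. By the mean value theorem, $E'$ has the signs $0,0,+,-$ at four increasing points, the second of which is $x_2$. Then $E''$ has the signs $0,+,-$ at three increasing points. If instead $E$ is positive somewhere in $(x_1,x_2)$, the patterns are $+,-,0,0$ for $E'$ and $-,+,0$ for $E''$. Both contradict the convexity of $x^{3-r}E''(x)$, which proves the claim.

The left-hand side of~\eqref{tjsm} vanishes at $(y,z)=(1,-x_3)$ and at $(y,z)=(-1,x_1)$. Hence $\mu$ is concentrated on the cone $x_1\zeta\leq\xi\leq x_3\zeta$, on which $\zeta>0$ except at the origin. Pushing $\zeta^r\dd\mu$ forward under $\xi/\zeta$ gives a finite positive measure $\nu$ on $[x_1,x_3]$ with
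\begin{equation}
\Tr(yU+zV)_+^r=\int(yx+z)_+^r\,\dd\nu(x)\,.
\end{equation}
Evaluating this identity and its first derivatives at $(0,1)$ and $(1,0)$ shows that $\int x^j\dd\nu=\Tr U^jV^{r-j}$ for all $j\in J_r$. Statement~(b) is now the inequality $\int E\,\dd\nu\leq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{clip_prop} for $1<\alpha\leq\frac32$]
We begin with the scalar estimate
\begin{equation}
M^p-1<\frac{b^p-1}{1-a^p}<M-1\,,
\label{ratio}
\end{equation}
which we deduce from the formulae
\begin{equation}
\beta(M,y)=\alpha\int_y^M(M-x)\,x^{p-1}\,\dd x=q\int_{y^p}^{M^p}\big(M-z^{1/p}\big)\,\dd z\,.
\end{equation}
Let $b_+\coloneqq M-a(M-1)$. In the first integral substitute $x=M-a(M-x')$, with $x'\in[1,M]$. Since $x\geq x'$ and $p<1$, we get $\beta(M,b_+)\leq a^2\beta(M,1)\leq k\beta(M,1)$. Hence $b\leq b_+$, and the strict concavity of $x^p$ gives
\begin{equation}
\frac{b^p-1}{1-a^p}\leq\frac{b_+^p-1}{1-a^p}<\frac{b_+-1}{1-a}=M-1\,.
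\end{equation}
Next let $b_-^p\coloneqq M^p-a^p(M^p-1)$. In the second integral substitute $z=(1-a^p)M^p+a^pz'$, with $z'\in[1,M^p]$. By convexity, $M-z^{1/p}\geq a^p\big(M-(z')^{1/p}\big)$. Thus $\beta(M,b_-)\geq a^{2p}\beta(M,1)>k\beta(M,1)$, where we used $2p<\alpha$. Hence $b>b_-$, which is the first inequality in~\eqref{ratio}.

The continuous function
\begin{equation}
s\mapsto\frac{(M+s)^p-(1+s)^p}{(1+s)^p-s^p}
\end{equation}
equals $M^p-1$ at $s=0$ and tends to $M-1$ as $s\to\infty$. By~\eqref{ratio}, there are $s>0$, $c>0$, and $c'\in\mathbb{R}$ such that $g(x)\coloneqq cx^p+c'$ takes the values $a^p,1,b^p$ at the nodes
\begin{equation}
(x_1,x_2,x_3)\coloneqq(s,\,1+s,\,M+s)\,.
\end{equation}
We choose
\begin{equation}
Z\coloneqq X+sW\,,\qquad H\coloneqq cZ^p+c'W^p\,.
\end{equation}
We have $x_1W\leq Z\leq x_3W$, and so $x_1^pW^p\leq Z^p\leq x_3^pW^p$. This gives $a^pW^p\leq H\leq b^pW^p$.

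Define a linear functional $L$ on $\mathcal{V}_\alpha=\mathrm{span}\{1,x,x^p,x^\alpha\}$ by $L(x^j)\coloneqq\Tr Z^jW^{\alpha-j}$. Let $\ell_1,\ell_2\in\mathcal{V}_\alpha$ match $(x-s)^\alpha$ and $g(x)^q$, respectively. Then
\begin{equation}
\Tr X^\alpha\leq L(\ell_1)\,,\qquad\Tr H^q\leq L(\ell_2)\,.
\label{two_bounds}
\end{equation}
The first inequality is Lemma~\ref{interpolation_lemma}(b) for $r=\alpha$ and $(U,V)=(Z,W)$. The second is the same statement for $r=q$, $(U,V)=(Z^p,W^p)$, and the nodes $x_i^p$. It applies because $\alpha\leq\frac32$ means that $q\geq3$. The same functional $L$ appears in both cases: since $pJ_q=J_\alpha$, the substitution $z=x^p$ maps $\mathcal{V}_q$ onto $\mathcal{V}_\alpha$, it preserves matching, and $\Tr(Z^p)^j(W^p)^{q-j}=L(x^{pj})$.

From~\eqref{two_bounds} we obtain
\begin{equation}
p\big(\Phi_X(H)-k\,\Phi_X(W^p)\big)=(1-k)\Tr X^\alpha+p\Tr H^q-\alpha\Tr X(H-kW^p)-kp\Tr W^\alpha\leq L(\ell)\,,
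\end{equation}
where
\begin{equation}
\ell(x)\coloneqq(1-k)\,\ell_1(x)+p\,\ell_2(x)-\alpha(x-s)\big(g(x)-k\big)-kp\ \in\ \mathcal{V}_\alpha\,.
\end{equation}
By construction, $\ell$ matches the function $p\big[\beta\big(x-s,\,g(x)^{1/p}\big)-k\,\beta(x-s,1)\big]$. This function vanishes at the three nodes by~\eqref{three_points}. Its derivative vanishes at $x_2$, because both partial derivatives of $\beta$ vanish at $(1,1)$. By Lemma~\ref{interpolation_lemma}(a), $\ell=0$, and~\eqref{clip} follows.
\end{proof}

\subsection{Orders from three halves to two}
\label{sec:high}

For $\frac32<\alpha<2$ the exponent $q$ lies in the interval $(2,3)$, which Lemma~\ref{interpolation_lemma} excludes. In this range, however, $x^{1/p}$ is operator convex. We exploit this by moving $H$ from $W^p$ along a flow on which $\Phi_X$ decays exactly exponentially. The flow is built from an averaged gradient, a device familiar from geometric numerical integration~\cite{MQR}, and we work directly with its Euler approximation.

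\begin{proof}[Proof of Proposition~\ref{clip_prop} for $\frac32\leq\alpha\leq2$]
For $H>0$ define
\begin{equation}
\mathcal{A}_X(H)\coloneqq\int_0^1\big((1-\tau)H^{1/p}+\tau X\big)^p\,\dd\tau\,.
\end{equation}
Integrating the derivative of $\Tr(\cdot)^\alpha$ along the segment from $H^{1/p}$ to $X$ gives
\begin{equation}
\Tr X^\alpha-\Tr H^q=\alpha\Tr\big(X-H^{1/p}\big)\mathcal{A}_X(H)\,.
\end{equation}
The gradient of $\Phi_X$ at $H$ is $q(H^{1/p}-X)$. Therefore
\begin{equation}
\Tr\big[\nabla\Phi_X(H)\,\big(\mathcal{A}_X(H)-H\big)\big]
=-\frac1p\big(\Tr X^\alpha-\Tr H^q\big)+q\big(\Tr XH-\Tr H^q\big)=-\Phi_X(H)\,.
\label{decay}
\end{equation}

Fix a positive integer $N$, let $\delta\coloneqq1-k^{1/N}$, and set
\begin{equation}
H_0\coloneqq W^p\,,\qquad H_{n+1}\coloneqq(1-\delta)H_n+\delta\,\mathcal{A}_X(H_n)\qquad(0\leq n<N)\,.
\end{equation}
Denote by $a_n^p$ and $b_n^p$ the sequences that this recursion produces in the scalar cases $(W,X)=(1,0)$ and $(W,X)=(1,M)$, respectively. They satisfy $0<a_n\leq1\leq b_n\leq M$. We prove by induction that
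\begin{equation}
H_n\geq a_n^pW^p\,,\qquad H_n^{1/p}\leq b_nW\,.
\label{invariants}
\end{equation}
Both are equalities for $n=0$. Assume that they hold for some $n<N$, and write
\begin{equation}
Y_\tau\coloneqq(1-\tau)H_n^{1/p}+\tau X\,,\qquad y_\tau\coloneqq(1-\tau)b_n+\tau M\,.
\end{equation}
Operator monotonicity gives $Y_\tau^p\geq(1-\tau)^pH_n\geq(1-\tau)^pa_n^pW^p$, whence $H_{n+1}\geq a_{n+1}^pW^p$.

For the second inequality, let $\nu$ be the measure on $[0,1]$ made of an atom of mass $1-\delta$ at $0$ and $\delta$ times the Lebesgue measure. Then $H_{n+1}=\int Y_\tau^p\,\dd\nu$ and $b_{n+1}^p=\int y_\tau^p\,\dd\nu$. In particular, $\dd\tilde\nu\coloneqq(y_\tau/b_{n+1})^p\,\dd\nu$ is a probability measure, and
\begin{equation}
\frac{H_{n+1}^{1/p}}{b_{n+1}}=\left(\int\Big(\frac{Y_\tau}{y_\tau}\Big)^p\dd\tilde\nu\right)^{1/p}\leqt{(i)}\int\frac{Y_\tau}{y_\tau}\,\dd\tilde\nu\leqt{(ii)}W\,.
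\end{equation}
Step~(i) is the operator convexity of $x^{1/p}$, which holds since $1\leq1/p\leq2$. Step~(ii) follows from the induction hypothesis and $X\leq MW$. This establishes~\eqref{invariants}, and by operator monotonicity
\begin{equation}
a_n^pW^p\leq H_n\leq b_n^pW^p\,.
\label{interval}
\end{equation}

We also have $H_n\geq(1-\delta)^nW^p\geq kW^p$. Thus all iterates lie in the compact convex set $\{H:kW^p\leq H\leq M^pW^p\}$, which does not depend on $N$. On this set $\Phi_X$ is smooth and $\mathcal{A}_X$ is bounded. By Taylor's theorem and~\eqref{decay},
\begin{equation}
\Phi_X(H_{n+1})=(1-\delta)\,\Phi_X(H_n)+O(\delta^2)\,,
\end{equation}
uniformly in $n$ and $N$. Since $(1-\delta)^N=k$ and $\delta=O(1/N)$, the last iterate satisfies
\begin{equation}
\lim_{N\to\infty}\Phi_X(H_N)=k\,\Phi_X(W^p)\,.
\label{limit}
\end{equation}
In the two scalar cases,~\eqref{limit} reads $a_N^\alpha\to k$ and $\beta(M,b_N)\to k\beta(M,1)$. By~\eqref{normalised}, this forces $a_N\to a$ and $b_N\to b$. In view of~\eqref{interval} and~\eqref{limit}, any limit point $H$ of the matrices $H_N$ satisfies~\eqref{clip}.
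\end{proof}

\subsection{Failure above order two}

The definition of $\Delta$ and the estimate~\eqref{Lipschitz} make sense for all $\alpha>1$. For commuting states obeying~\eqref{hyp}, the right-hand side of~\eqref{Lipschitz} bounds $T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)$ at every order, because $u^\alpha-y^\alpha\leq\alpha M^p(u-y)_+$ for $u\in[0,M]$ and $y\geq0$. Above order two, non-commuting states admit no such linear bound.

\begin{prop}\label{failure_prop}
Let $\alpha>2$ and $M>1$. There is a constant $C>0$ such that, for all sufficiently small $\e>0$, some qubit states obeying~\eqref{hyp} satisfy
\begin{equation}
T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)\geq D_\alpha(\rho\|\omega)-D_\alpha(\sigma\|\omega)\geq C\e^{2/\alpha}\,.
\end{equation}
In particular,~\eqref{main} is false for every $\alpha>2$.
\end{prop}

\begin{proof}
Let $c\coloneqq\min\{1,M-1\}$, choose $\eta\in(0,\frac12)$ with $c\sqrt{\eta(1-\eta)}=\e$, and take
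\begin{equation}
\rho=\begin{pmatrix}1-\eta&\e\\ \e&\eta\end{pmatrix},\qquad\sigma=\omega=\begin{pmatrix}1-\eta&0\\0&\eta\end{pmatrix}.
\end{equation}
The eigenvalues of $\omega^{-1/2}\rho\,\omega^{-1/2}$ are $1\pm c\in[0,M]$, so $\rho$ is a state and~\eqref{hyp} holds. The first column of $\omega^{\frac{1-\alpha}{2\alpha}}\rho\,\omega^{\frac{1-\alpha}{2\alpha}}$ is $(x,\,c\sqrt{xy})$, where $x=(1-\eta)^{1/\alpha}$ and $y=\eta^{1/\alpha}$. The largest eigenvalue is at least the length of this column, so
\begin{equation}
Q_\alpha(\rho\|\omega)\geq(x^2+c^2xy)^{\alpha/2}\geq(1-\eta)\big(1+c^2\eta^{1/\alpha}\big)\,.
\end{equation}
As $\e\to0$ we have $\eta\sim\e^2/c^2$. The claim follows, since $T_\alpha\geq D_\alpha$ and both vanish on the pair $(\sigma,\omega)$.
\end{proof}

\section{Applications}
\label{sec:applications}

By Theorem~\ref{main_thm}, explicit bounds need only be checked on the triples~\eqref{triple}. When $v,w>0$, these satisfy
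\begin{equation}
T_\alpha(\rho\|\omega)-T_\alpha(\sigma\|\omega)=vf(M)-vf\Big(M-\frac\theta v\Big)-wf\Big(\frac\theta w\Big)=\int_0^\theta\Big[f'\Big(M-\frac yv\Big)-f'\Big(\frac yw\Big)\Big]\dd y\,.
\label{loss}
\end{equation}

\subsection{Improved semi-continuity bounds in closed form}

\begin{cor}\label{K_cor}
Let $\alpha\in[1,2]$ and $M>1$, and let $\rho,\sigma,\omega$ satisfy~\eqref{hyp}. Let $K>0$ be such that $K\geq M\big(1-e^{-D_\alpha(\rho\|\omega)}\big)$, and assume that $\e\leq K/(K+1)$. Then
\begin{align}
D(\rho\|\omega)-D(\sigma\|\omega)&\leq\e\log K+h_2(\e)&&\text{if }\alpha=1\,,\label{K_one}\\
Q_\alpha(\rho\|\omega)-Q_\alpha(\sigma\|\omega)&\leq M^{\alpha-1}\big(1-(1-\e)^\alpha-\e^\alpha K^{1-\alpha}\big)&&\text{if }\alpha\in(1,2]\,.\label{K_alpha}
\end{align}
The choice $K=M-1$ is always allowed, and with it both inequalities are attained for every $\e\leq1-1/M$.
\end{cor}

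\begin{proof}
The right-hand side of~\eqref{K_one}, and that of~\eqref{K_alpha} divided by $\alpha-1$, are both given by
\begin{equation}
\int_0^\e\Big[f'\big(M(1-y)\big)-f'\Big(\frac{My}{K}\Big)\Big]\dd y\,.
\label{K_integral}
\end{equation}
The integrand is non-negative because $y\leq K/(K+1)$. We must show that $\Delta(R,\e)$ does not exceed~\eqref{K_integral}, where $R=T_\alpha(\rho\|\omega)$. By Remark~\ref{main_rem} we may assume that $R,\e>0$.

The proof of Theorem~\ref{main_thm} shows that $\Delta(R,\e)$ equals~\eqref{loss} for a triple~\eqref{triple} with the same $R$, with $v,w>0$, and with $\theta\leq\e$. Merging the last two outcomes of that triple and using data processing gives $D_\alpha(\rho\|\omega)\geq-\log(1-w)$, and so $w\leq K/M$. We also have $v\leq1/M$. Since $f'$ is increasing, the integrand in~\eqref{loss} is at most the one in~\eqref{K_integral}, as required.

Finally, $D_\alpha(\rho\|\omega)\leq\log M$ allows $K=M-1$. For $R=\Rm$ we have $v=1/M$ and $w=1-1/M$, and with $\theta=\e$ the two integrals coincide.
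\end{proof}

\begin{rem}
Take $\alpha=1$, $R=D(\rho\|\omega)>0$, and $K=M(1-e^{-R})$. Since $M\geq e^R$, we have $R\leq\log(K+1)$, which covers the remaining range $\e>K/(K+1)$. Thus the bound of~\cite[Theorem~1]{BLT} holds for all $\e$ with $M$ replaced by $K+1$, and $K+1<M$ unless $R=\log M$.

No smaller function of $M$ and $R$ can take the place of $K$ in~\eqref{K_one}. Indeed, for $t$ slightly below $e^R$ we have $v(t),w(t)>0$, and~\eqref{loss} with $\theta=\e$ equals $\e\log(Mw(t))+h_2(\e)+O(\e^2)$ as $\e\to0$. It remains to note that $Mw(t)\to K$ as $t\uparrow e^R$.
\end{rem}

\subsection{An entropy-dependent Fannes--Audenaert inequality}

Let $S(\rho)\coloneqq-\Tr\rho\log\rho$ be the von Neumann entropy, and let $\lambda_{\max}(\rho)$ be the largest eigenvalue of $\rho$.

\begin{cor}
Let $\rho,\sigma$ be states in dimension $d<\infty$, with $\rho\neq\id/d$, and set $K\coloneqq\lambda_{\max}(\rho)\big(d-e^{S(\rho)}\big)$. If $\frac12\|\rho-\sigma\|_1\leq\e\leq K/(K+1)$, then
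\begin{equation}
S(\sigma)-S(\rho)\leq\e\log K+h_2(\e)\,.
\end{equation}
\end{cor}

\begin{proof}
Apply~\eqref{K_one} with $\omega=\id/d$ and $M=d\,\lambda_{\max}(\rho)$, so that $D(\rho\|\omega)=\log d-S(\rho)$.
\end{proof}

The constant in~\cite[Corollary~3]{BLT} is $d\,\lambda_{\max}(\rho)-1$. Since $e^{S(\rho)}\geq1/\lambda_{\max}(\rho)$, ours is never larger, and it is strictly smaller unless $\rho$ is proportional to a projector.

\subsection{The modulus of semi-continuity at order two}

\begin{cor}\label{two_cor}
Let $M>1$, let $\rho,\sigma,\omega$ satisfy~\eqref{hyp}, and set $x\coloneqq M\e$. Then
\begin{equation}
D_2(\rho\|\omega)-D_2(\sigma\|\omega)\leq\Omega(x)\coloneqq\log\frac{1+x+\sqrt{x^2+2x}}{1-x+\sqrt{x^2+2x}}\,.
\end{equation}
If $x\leq2(M-1)^2/(2M-1)$, equality is achieved by a triple~\eqref{triple} with $t=1$ and $\theta=\e$.
\end{cor}

\begin{proof}
We may assume that $x>0$. Here $\beta(u,y)=(u-y)^2$, and $\kappa\coloneqq\sqrt k$ ranges over $(0,1)$ for each $t$. Since $b-a=M(1-\kappa)$, the infimum in~\eqref{main} is approached at $t=1$, and
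\begin{equation}
\Delta(R,\e)=\inf_{0<\kappa<1}\big\{\kappa^2R+2x(1-\kappa)\big\}=\begin{cases}R&\text{if }R\leq x\,,\\ 2x-x^2/R&\text{if }R\geq x\,.\end{cases}
\end{equation}
By~\eqref{Renyi_modulus} we have to maximise $\Delta(R,\e)/(1+R)$. This ratio increases on $[0,x]$, and for $R>x$ its derivative has the sign of $x+2xR-2R^2$. Its maximum over $R\geq0$ is therefore at $R_*=\frac12\big(x+\sqrt{x^2+2x}\big)$, with value $2x/(1+2R_*)$. This gives the bound.

The condition on $x$ is equivalent to $R_*\leq M-1=\Rm$. For $t=1$ and $R=R_*$ we have $w=R_*/M\geq\e$ and $v=w/(M-1)$. Then~\eqref{loss} with $\theta=\e$ equals $2x-x^2/R_*$, which proves the last claim.
\end{proof}

\subsection{Continuity of conditional R\'enyi entropies}

Let $A$ have finite dimension $d\geq2$, and let $\pi_A\coloneqq\id_A/d$. We consider the non-optimised \deff{conditional R\'enyi entropy}
\begin{equation}
H_\alpha^{\downarrow}(A|B)_\rho\coloneqq\log d-D_\alpha(\rho_{AB}\|\pi_A\otimes\rho_B)\,.
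\end{equation}
Its continuity for states with equal marginals on $B$ was treated at order one in~\cite{BLT,ABDJCG}, and studied at other orders by Vershynina~\cite{Vershynina}.

\begin{cor}
Let $B$ have a separable Hilbert space, and let $\rho_{AB},\sigma_{AB}$ be states with $\rho_B=\sigma_B$ and $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\leq\e\leq1-d^{-2}$. For $\alpha\in(1,2]$,
\begin{equation}
\big|H_\alpha^{\downarrow}(A|B)_\rho-H_\alpha^{\downarrow}(A|B)_\sigma\big|\leq\frac{1}{\alpha-1}\log\Big[1+d^{2(\alpha-1)}\big(1-(1-\e)^\alpha-\e^\alpha(d^2-1)^{1-\alpha}\big)\Big]\,.
\label{conditional}
\end{equation}
For $\alpha=2$ the left-hand side is also at most $\Omega(d^2\e)$.

If $\dim B\geq d+1$, then the Lipschitz constant $\frac{\alpha}{\alpha-1}d^{2(\alpha-1)}$ implied by~\eqref{conditional} is optimal, and the value $\Omega(d^2\e)$ is attained whenever $d^2\e\leq2(d^2-1)^2/(2d^2-1)$.
\end{cor}

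\begin{proof}
The state $\omega\coloneqq\pi_A\otimes\rho_B$ is the average of the conjugates of $\rho_{AB}$ by the $d^2$ Weyl unitaries on $A$, one of which is the identity. Hence $\rho_{AB}\leq d^2\omega$, and likewise $\sigma_{AB}\leq d^2\omega$. Now~\eqref{conditional} follows from~\eqref{K_alpha}, applied in both directions with $M=d^2$ and $K=d^2-1$, together with $Q_\alpha\geq1$. The second bound follows from Corollary~\ref{two_cor}.

For optimality, let $\Psi$ be a maximally entangled state between $A$ and a $d$-dimensional subspace of $B$ with projector $P$. Set $\Psi^\perp\coloneqq(\id_A\otimes P-\Psi)/(d^2-1)$, and let $\chi_B$ be a pure state orthogonal to $P$. The states
\begin{equation}
\rho_{AB}=m\,\pi_A\otimes\chi_B+(1-m)\Psi\,,\qquad\sigma_{AB}=\rho_{AB}+\e\big(\Psi^\perp-\Psi\big)\qquad(\e\leq1-m)
\end{equation}
have the same marginal on $B$. The weights of $\rho$, $\sigma$, and $\omega$ on the mutually orthogonal states $\Psi^\perp$, $\pi_A\otimes\chi_B$, $\Psi$ are those of~\eqref{triple}, with $M=d^2$, $t=1$, $\theta=\e$, and $R=(1-m)\Rm$. The claim at order two is thus contained in Corollary~\ref{two_cor}. For any $\alpha\in(1,2]$ and fixed $R>0$, Eq.~\eqref{loss} shows that the two entropies differ by
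\begin{equation}
\frac{q\,M^p}{1+pR}\,\e+o(\e)\qquad(\e\to0)\,.
\end{equation}
Letting $R\to0$ proves that the Lipschitz constant cannot be lowered.
\end{proof}

\section{Conclusion}

Under the assumptions~\eqref{hyp}, non-commuting states can lose no more sandwiched R\'enyi divergence than probability distributions when $1\leq\alpha\leq2$, and for small $\e$ they can lose more at every order $\alpha>2$. In the second regime we have not determined the modulus of semi-continuity, nor whether the exponent $2/\alpha$ in Proposition~\ref{failure_prop} is the right one. We also leave open the exact modulus for the conditional entropies with equal marginals when $1<\alpha<2$, where we have shown~\eqref{conditional} to be optimal only to first order in $\e$.

On the technical side, the two proofs of Proposition~\ref{clip_prop} meet at $\alpha=\frac32$ for seemingly different reasons: one needs $q\geq3$, and the other needs the operator convexity of $x^{1/p}$. A single construction covering the whole range could help in treating other quantum divergences.

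\begin{thebibliography}{99}

\bibitem{BLT} M.~Berta, L.~Lami, and M.~Tomamichel, \emph{Continuity of entropies via integral representations}, arXiv:2408.15226.

\bibitem{Fannes} M.~Fannes, \emph{A continuity property of the entropy density for spin lattice systems}, Commun. Math. Phys. \textbf{31}, 291 (1973).

\bibitem{Audenaert} K.~M.~R. Audenaert, \emph{A sharp continuity estimate for the von Neumann entropy}, J. Phys. A \textbf{40}, 8127 (2007).

\bibitem{ABDJCG} K.~Audenaert, B.~Bergh, N.~Datta, M.~G. Jabbour, \'A.~Capel, and P.~Gondolf, \emph{Continuity bounds for quantum entropies arising from a fundamental entropic inequality}, arXiv:2408.15306.

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, \emph{On quantum R\'enyi entropies: a new generalization and some properties}, J. Math. Phys. \textbf{54}, 122203 (2013).

\bibitem{WWY} M.~M. Wilde, A.~Winter, and D.~Yang, \emph{Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy}, Commun. Math. Phys. \textbf{331}, 593 (2014).

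\bibitem{Frenkel} P.~E. Frenkel, \emph{Integral formula for quantum relative entropy implies data processing inequality}, Quantum \textbf{7}, 1102 (2023).

\bibitem{HT} C.~Hirche and M.~Tomamichel, \emph{Quantum R\'enyi and $f$-divergences from integral representations}, arXiv:2306.12343.

\bibitem{BCKLZ} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, and J.~A. Zeiss, \emph{Sharp continuity of quantum conditional entropy}, arXiv:2607.24687.

\bibitem{CL} H.-C. Cheng and P.-C. Liu, \emph{Sharp continuity of Petz and sandwiched R\'enyi conditional entropies}, arXiv:2608.04947.

\bibitem{MH} M.~Mosonyi and F.~Hiai, \emph{Some continuity properties of quantum R\'enyi divergences}, arXiv:2209.00646.

\bibitem{MD} A.~Marwah and F.~Dupuis, \emph{Uniform continuity bound for sandwiched R\'enyi conditional entropy}, arXiv:2201.05534.

\bibitem{BCGM} A.~Bluhm, \'A.~Capel, P.~Gondolf, and T.~M\"obus, \emph{Unified framework for continuity of sandwiched R\'enyi divergences}, arXiv:2308.12425.

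\bibitem{Vershynina} A.~Vershynina, \emph{Continuity inequalities for sandwiched R\'enyi and Tsallis conditional entropies with application to the channel entropy continuity}, arXiv:2512.01745.

\bibitem{Gour} G.~Gour, \emph{Optimal universal bounds for quantum divergences}, arXiv:2603.09885.

\bibitem{HD} E.~P. Hanson and N.~Datta, \emph{Maximum and minimum entropy states yielding local continuity bounds}, J. Math. Phys. \textbf{59}, 042204 (2018).

\bibitem{HOS} M.~Horodecki, J.~Oppenheim, and C.~Sparaciari, \emph{Extremal distributions under approximate majorization}, J. Phys. A \textbf{51}, 305301 (2018).

\bibitem{Heinavaara} O.~Hein\"avaara, \emph{Tracial joint spectral measures}, arXiv:2310.03227.

\bibitem{Jencova} A.~Jen\v{c}ov\'a, \emph{R\'enyi relative entropies and noncommutative $L_p$-spaces}, Ann. Henri Poincar\'e \textbf{19}, 2513 (2018).

\bibitem{OP} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use} (Springer, 1993).

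\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis} (Springer, 1997).

\bibitem{Schmitt} L.~Schmitt, \emph{Relative entropy representations via tracial joint spectral measures}, arXiv:2609.12547.

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics} (Interscience, 1966).

\bibitem{MQR} R.~I. McLachlan, G.~R.~W. Quispel, and N.~Robidoux, \emph{Geometric integration using discrete gradients}, Phil. Trans. R. Soc. A \textbf{357}, 1021 (1999).

\end{thebibliography}

\end{document}
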